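\documentclass[12pt]{article}
\usepackage{amsmath, amssymb, amsthm}
\renewcommand\le{\leqslant}
\renewcommand\ge{\geqslant}
\newcommand\Prob{\mathsf P}
\newcommand\E{\mathsf E}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}
\title{Nonantagonistic duels with many actions\\
under arbitrary information}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider nonzero-sum duels of discrete type in which any number of
players compete for the first success. The effectiveness functions are
continuous and strictly increase from $0$ to $1$, every player has at
least $N\ge3$ actions, and payoffs are normalized to $[0,1]$. We prove
that certain fixed schedules of actions form an
$\varepsilon$-equilibrium situation with $\varepsilon=O(\ln N/N)$,
whatever the players learn about each other during the game. The
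schedules do not depend on the profits and losses, the implied constant
is absolute, and the order is the best possible for fixed schedules.
For two players whose effectiveness functions have a second-order
expansion at zero with positive slope, we find the maxmin and minmax
values of the noisy, silent and noisy-versus-silent duels with $m$ and
$n$ actions up to $O(1/(m+n))$. Silence contributes an explicit
logarithmic term. We also give conditions for Pareto-optimality and for
approximate uniqueness of the equilibrium value.
\end{abstract}

\section{Introduction}

In a duel each player has a limited number of attempts to achieve
success. A late attempt is more likely to succeed than an early one,
but the first success ends the game. The theory of duels is divided
according to what the players observe~\cite{rad}. The antagonistic
{\it silent\/} duel, in which nothing is observed, was solved by
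Restrepo~\cite{res}. The {\it noisy\/} duel, in which every action is
observed at once, was solved by Fox and Kimeldorf~\cite{fk}. For a noisy
player against a silent one, the published solutions known to us
require one side to have very few actions; see~\cite{sty,kur,rad}.

Less is known when the sum is not zero. Positselskaya~\cite{pos} showed
that the Fox--Kimeldorf strategies remain $\varepsilon$-equilibrium and
$\varepsilon$-maxmin for all profits and losses of the two players, and
studied the Pareto-optimality of the resulting plays. Silent duels of
many players with one action each were solved by Presman and
Sonin~\cite{ps} and by Alpern and Howard~\cite{ah}. General games of
timing with three players need not have $\varepsilon$-equilibrium
situations~\cite{lsv}.

The strategies of~\cite{pos} do not depend on the payoffs, but they use
complete information, and there are only two players. We ask whether a
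single solution can serve for all payoffs, all kinds of information and
any number of players. It can, if actions are numerous. Suppose that
each of $k$ players has at least $N\ge3$ actions and a continuous
effectiveness function strictly increasing from $0$ to $1$. We construct
nonrandom schedules of actions from which no player can gain more than
\[
 \Bigl(1-\frac1k\Bigr)\frac{\ln N+\ln\ln N+C}{N}
\]
of the range of his payoff by deviating, even if he knows the other
schedules in advance (Theorem~\ref{t.main}). Here $C$ is an absolute
constant. No smoothness is assumed, and the resources may be arbitrarily
unequal. For two players it follows that the value found
in~\cite{fk,pos} is, with this accuracy, the maxmin and the minmax value
of every duel, including those with delayed, partial or unreliable
observation (Theorem~\ref{t.two}).

We then compute the effect of information in the classical two-person
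duels, for effectiveness functions of the form
$\alpha_jt+\beta_jt^2+O(t^3)$ with $\alpha_j>0$
(Theorem~\ref{t.second}). For example, if the players are equally
effective, the winning probability that $m$ noisy actions can guarantee
against $n$ silent ones is
\begin{equation}\label{ns}
 \frac m{m+n}-\frac{mn\ln(m+n)}{2(m+n)^3}+O\Bigl(\frac1{m+n}\Bigr).
\end{equation}
So it takes $n+\frac14\ln n+O(1)$ noisy actions to match $n$ silent
ones. This also shows that the order $\ln N/N$ above cannot be improved.
We do not claim that the factor $1-1/k$ is optimal. The last section
treats Pareto-optimality and the uniqueness of the equilibrium value in
silent duels.

The closest earlier work on large resources that we know is that of
Kimeldorf and Lang. They solved antagonistic duels with continuous
firing~\cite{lk1,lk2} and studied the asymptotics of antagonistic
discrete duels~\cite{kl}. Neither the comparison of discrete with
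continuous firing nor the qualitative idea that information then loses
its importance should be attributed to the present paper. To our
knowledge, the uniform estimate of sharp order, the case of many players
and the logarithmic terms are new. Equilibria that survive changes of the
information structure were studied by Kalai~\cite{kal}, in games where
the large parameter is the number of players.

\section{Preliminaries from Game Theory}

Consider a game of $k$ players with payoff functions $u_1,\dots,u_k$.
A {\it situation\/} is a collection $\sigma=(\sigma_1,\dots,\sigma_k)$
of strategies. We write $\sigma_{-j}$ for the strategies of the
opponents of Player~$j$. His {\it regret\/} in $\sigma$ is
\[
 \sup_{\sigma_j'}u_j(\sigma_j',\sigma_{-j})-u_j(\sigma).
\]
If no regret exceeds $\varepsilon$, then $\sigma$ is an
{\it $\varepsilon$-equilibrium situation}. The numbers
\[
 \sup_{\sigma_j}\inf_{\sigma_{-j}}u_j
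 \quad\text{and}\quad
 \inf_{\sigma_{-j}}\sup_{\sigma_j}u_j
\]
are the {\it maxmin\/} and the {\it minmax value\/} of Player~$j$.
A strategy that guarantees the former up to $\varepsilon$ is
{\it $\varepsilon$-maxmin}. A situation is {\it Pareto-optimal\/} if no
other situation raises some payoff without lowering another.

We use two classical results.
\begin{itemize}
\item {\it The fixed point theorem}~\cite{gli}. A correspondence from
a nonempty compact convex subset of a Banach space to itself has a fixed
point if its graph is closed and its values are nonempty and convex.
\item {\it The minimax theorem}~\cite{sion}. A continuous function on
a product of two compact convex sets in Euclidean spaces has a saddle
point if it is concave in the first argument and convex in the second.
\end{itemize}

\section{Posing the problem}

There are $k\ge2$ players. Player $j$ has $m_j\in\mathbb N$ actions. An
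action at the moment $t\in[0,1]$ succeeds with probability $P_j(t)$,
independently of everything else. Throughout the paper the
{\it effectiveness functions\/} $P_j$ are continuous and strictly
increasing, with $P_j(0)=0$ and $P_j(1)=1$. We call
\[
 h_j(t)=-\ln(1-P_j(t))
\]
the {\it hazard\/} of an action. The function $h_j$ is a homeomorphism
of $[0,1]$ onto $[0,\infty]$. We put $\infty\cdot0=0$.

A {\it schedule\/} of Player $j$ is a list of at most $m_j$ moments in
$[0,1]$, repetitions allowed. A {\it play\/} consists of one schedule for
each player. It records what the players do as long as all actions fail.
The {\it hazard function\/} $G_j(t)$ of a schedule is the sum of the
hazards of its actions in $[0,t]$. The moment of the first success of
Player $j$ can be represented as
\begin{equation}\label{X}
 X_j=\min\{t:G_j(t)\ge\xi_j\},\qquad\min\varnothing=\infty,
\end{equation}
where $\xi_1,\dots,\xi_k$ are independent exponential variables with
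mean~$1$.

Player $j$ {\it wins\/} if $X_j<X_i$ for all $i\ne j$, {\it loses\/} if
$X_i<X_j$ for some $i$, and {\it draws\/} otherwise. As in~\cite{pos}, he
then receives $A_j$, $-B_j$ or $0$, where $A_j,B_j\ge0$ and $A_j+B_j>0$.
Let $K_j$ be his expected profit. All our statements refer to the
normalized payoff
\[
 u_j=\frac{K_j+B_j}{A_j+B_j}
 =\Prob(j\text{ wins})+d_j\Prob(j\text{ draws}),
 \qquad d_j=\frac{B_j}{A_j+B_j}.
\]
If somebody wins, all the others lose. Therefore
\begin{equation}\label{sum}
 \sum_jd_j\le1\quad\implies\quad\sum_ju_j\le1 .
\end{equation}
For $k=2$ the condition $d_1+d_2\le1$ is equivalent to the condition
$A_1A_2\ge B_1B_2$ of~\cite{pos}.

By a {\it duel\/} with these data we mean any game with the following
two properties.
\begin{enumerate}
\item Every situation determines a random play, independent of
$\xi_1,\dots,\xi_k$, and the payoffs are computed as above.
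\item For each of his schedules a player has a strategy that realizes
this schedule whatever the others do. We identify this strategy with the
schedule.
\end{enumerate}
Nothing else is assumed about information. Actions may be observed at
once, late, with errors or never, and the players may communicate.

In the {\it classical\/} duels each player is either {\it noisy\/} (his
actions are heard at once) or {\it silent\/} (they are never heard).
A pure strategy prescribes an initial schedule. After each moment at
which something is heard, it prescribes a new schedule of strictly later
moments for the remaining actions. The players randomize independently,
and all rules are Borel measurable. In the {\it silent duel\/} all
players are silent.

\begin{lemma}\label{l.guar}
Let $k=2$. Suppose that a strategy $\sigma_j$ of Player $j$ wins with
probability at least $g_j$ against every strategy of the opponent
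$(j=1,2)$, and that $g_1+g_2\ge1-\varepsilon$. Then
$(\sigma_1,\sigma_2)$ is an $\varepsilon$-equilibrium situation, both
strategies are $\varepsilon$-maxmin, and the maxmin and minmax values of
Player $j$ lie in $[g_j,g_j+\varepsilon]$. If $A_1A_2\ge B_1B_2$, then
$g_j-\delta\le u_j\le g_j+\varepsilon+\delta$ in every
$\delta$-equilibrium situation.
\end{lemma}

\begin{proof}
We have $u_j\ge g_j$ whenever Player $j$ uses $\sigma_j$, and
$u_j\le1-g_{3-j}\le g_j+\varepsilon$ whenever his opponent uses
$\sigma_{3-j}$. This gives all assertions but the last. In
a $\delta$-equilibrium situation $u_j\ge g_j-\delta$ for both players,
and~\eqref{sum} gives the upper bounds.
\end{proof}

\section{Situations of $\varepsilon$-equilibrium}

\begin{theorem}\label{t.main}
There is an absolute constant $C$ with the following property. Let
$m_j\ge N\ge3$ for all $j$, and set
\[
 \varepsilon_N=\Bigl(1-\frac1k\Bigr)\frac{\ln N+\ln\ln N+C}{N}.
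\]
Then there are schedules $\tau^*=(\tau_1^*,\dots,\tau_k^*)$ which form
an $\varepsilon_N$-equilibrium situation in every duel with the given
resources and effectiveness functions, for all profits and losses. In
the play $\tau^*$ draws have probability zero.
\end{theorem}

We first solve a duel with divisible resources and then replace the
continuous expenditure by actions that are always ahead of it. The
actions lost in this rounding are reserved from the start.

By enlarging $C$ we can make $\varepsilon_N>1$ for all $N$ below any
fixed bound. For such $N$ it suffices to let Player~1 act at the moment
$1$ and the others not at all. So assume that $N$ is large, and put
\[
 b=\frac1{N\ln N},\qquad \ell=\ln\frac1b .
\]

Let $\mathcal W$ be the set of all $W=(W_1,\dots,W_k)$, where the $W_j$
are nondecreasing functions on $[0,1]$ with $W_j(0)=0$ and
$\sum_jW_j(\rho)=\rho$. These functions are $1$-Lipschitz, so
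$\mathcal W$ is convex and compact in the uniform norm. One should think
of $\rho$ as the probability that nobody has succeeded yet. It serves as
a clock running from $1$ down to $0$, and $W_j(\rho)$ is the probability
that Player $j$ wins after the clock shows~$\rho$. Set
\begin{gather*}
 V_j=W_j(1),\qquad L_j(\rho)=\rho-W_j(\rho)=\sum_{i\ne j}W_i(\rho),\\
 H_j(\rho)=\int_\rho^1\frac{dW_j(r)}r,\qquad
 \Phi_j=\int_0^1\frac{L_j(\rho)}\rho\,dW_j(\rho)=\int_0^1H_j\,dL_j .
\end{gather*}
Note that $\sum_jV_j=1$ and $\sum_jH_j(\rho)=\ln(1/\rho)$. Define the
price $\lambda_j>0$ of an action of Player $j$ by the equation
\begin{equation}\label{budget}
 m_j=\frac{\Phi_j+1/(kN)}{\lambda_j}+3
 +\ln\Bigl(1+\frac{H_j(b)}{\lambda_j}\Bigr).
\end{equation}
Its right side strictly decreases from $\infty$ to $3$, so there is
exactly one solution. Finally, put
\[
 e_j=m_j\lambda_j-\Phi_j>0,\quad \bar e=\sum_je_j,\quad
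 T_j(\rho)=h_j^{-1}\Bigl(\frac{\lambda_j}{L_j(\rho)}\Bigr),\quad
 T=\min_jT_j,
\]
where $T_j(\rho)=1$ if $L_j(\rho)=0$. The functions $T_j$ and $T$ are
positive, continuous and nonincreasing, and they equal $1$ at $\rho=0$.

\begin{lemma}\label{l.fix}
There exists $W\in\mathcal W$ such that, for every $j$, the equation
$T_j=T$ holds almost everywhere with respect to $dW_j$. Moreover,
\begin{equation}\label{ebar}
 \bar e\le\Bigl(1-\frac1k\Bigr)\frac{\ln N+\ln\ln N+O(1)}N
\end{equation}
with an absolute constant.
\end{lemma}

\begin{proof}
If a sequence converges in $\mathcal W$, then the densities
$W_j'\in[0,1]$ converge weakly-$*$ in $L^\infty$, and the functions
$L_j(\rho)/\rho\in[0,1]$ converge in $L^1$. Hence $\Phi_j$, $H_j(b)$ and
$\lambda_j$ depend continuously on $W$, and so does $T_j$ in the uniform
norm. Therefore
\[
 J(W,\widetilde W)=\sum_j\int_0^1T_j\,d\widetilde W_j ,
\]
with $T_j$ computed from $W$, is continuous on
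$\mathcal W\times\mathcal W$ and affine in $\widetilde W$. By the fixed
point theorem some $W$ minimizes $J(W,\cdot)$. The minimum equals
$\int_0^1T\,d\rho$: it is attained by giving density $1$ at each $\rho$
to the first index $j$ with $T_j(\rho)=T(\rho)$. Thus
$\sum_j\int(T_j-T)\,dW_j=0$, which is the first assertion.

Let $S(\rho)=\frac12\bigl(\rho^2-\sum_jW_j(\rho)^2\bigr)$. Then
$dS=\sum_jL_j\,dW_j$ and $0\le S(\rho)\le(1-1/k)\rho^2/2$. Integrating by
parts, we get
\[
 \sum_j\Phi_j=S(1)+\int_0^1\frac{S(\rho)}{\rho^2}\,d\rho\le1-\frac1k .
\]
Put $\lambda=\sum_j\lambda_j$, $\theta=1-1/k+1/N$ and
$\varphi(z)=z\bigl(3+\ln(1+\ell/z)\bigr)$. Since $\sum_jH_j(b)=\ell$,
equation~\eqref{budget} and the concavity of the logarithm give
\[
 \bar e\le\frac1N+\varphi(\lambda),\qquad
 N\lambda\le\theta+\varphi(\lambda).
\]
Let $Y=3+\ln(1+2\ell N)=\ln N+\ln\ln N+O(1)$, and note that
$\theta\ge1/2$. If $\lambda\le\theta/N$, then
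$\varphi(\lambda)\le\theta Y/N$ because $\varphi$ increases. Otherwise
$\varphi(\lambda)\le\lambda Y$, whence $\lambda\le\theta/(N-Y)$. In both
cases $\bar e\le1/N+\theta Y/(N-Y)$, and~\eqref{ebar} follows.
\end{proof}

Fix this $W$. As $b(3+\ell)=O(1/N)$, we can choose $C$ so that
\begin{equation}\label{eps}
 \varepsilon_N\ge\bar e+2b(3+\ell),\qquad\varepsilon_N\ge2/N .
\end{equation}

\begin{lemma}\label{l.round}
{\rm(1)} The hazard function $G$ of any schedule of Player $j$ satisfies
\begin{equation}\label{price}
 \int_0^1\bigl(G(T(\rho))-H_j(\rho)\bigr)\,dL_j(\rho)\le e_j .
\end{equation}
{\rm(2)} Player $j$ has a schedule of at most $m_j-1$ positive moments
whose hazard function satisfies $G(T(\rho))\ge H_j(\rho)$ for all
$\rho\in[b,1]$.
\end{lemma}

\begin{proof}
(1) An action at the moment $t$ adds $h_j(t)$ to $G(T(\rho))$ precisely
for $\rho\le r$, where $r=\max\{\rho:T(\rho)\ge t\}$. Since
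$t\le T_j(r)$, its contribution to the integral is
$h_j(t)L_j(r)\le\lambda_j$. Hence the left side of~\eqref{price} is at
most $m_j\lambda_j-\Phi_j=e_j$.

(2) Put $S_0=0$. As long as $S_{i-1}<H_j(b)$, choose $\rho_i\in(b,1]$
with $H_j(\rho_i)=S_{i-1}$, place an action at the moment $T_j(\rho_i)$,
and set
\[
 g_i=\frac{\lambda_j}{L_j(\rho_i)}\ge\lambda_j,\qquad S_i=S_{i-1}+g_i .
\]
Here $g_i$ is the hazard of the action. The process ends after a finite
number $M$ of steps. The points $\rho_i$ decrease, so the actions are
listed in chronological order.

Suppose that $M\ge2$. Then $g_1,\dots,g_{M-1}<H_j(b)$, and for
$i\le M-2$
\[
 \int_{\rho_{i+1}}^{\rho_i}\frac{L_j}\rho\,dW_j\ge L_j(\rho_{i+1})g_i
 =\lambda_j\frac{g_i}{g_{i+1}}
 \ge\lambda_j\Bigl(1-\ln\frac{g_{i+1}}{g_i}\Bigr).
\]
Summing over $i$ and using~\eqref{budget}, we obtain
\[
 M\le\frac{\Phi_j}{\lambda_j}+2+\ln\frac{g_{M-1}}{g_1}\le m_j-1 .
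\]
For $M\le1$ the bound $M\le m_j-1$ is obvious.

Now let $\rho\ge b$ and $H_j(\rho)>0$. Take the least $i$ with
$S_i\ge H_j(\rho)$. Then $H_j(\rho_i)<H_j(\rho)$, so the interval
$(\rho,\rho_i)$ has positive $dW_j$-measure. By Lemma~\ref{l.fix} it
contains a point $r$ with $T_j(r)=T(r)$. Consequently
\[
 T_j(\rho_i)\le T_j(r)=T(r)\le T(\rho),
\]
and $G(T(\rho))\ge S_i\ge H_j(\rho)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t.main}]
Take the schedules of Lemma~\ref{l.round}(2). Move all their moments
slightly to the left, so that no two moments of the play coincide and
all are less than $1$. Then let Player~1 make one more action at the
moment $1$. This is the play $\tau^*$. Somebody succeeds in it, and
simultaneous success is impossible, so there are no draws.

Let $X_j^*$ be the variables~\eqref{X} for $\tau^*$. Denote by $F_j$ the
event that the shift has delayed the first success of Player $j$. It
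occurs only if $\xi_j$ lies between one of the sums $S_i$ and the
corresponding sum after the shift. We take the shift so small that
$\sum_j\Prob(F_j)\le b$. Introduce the random variables
\[
 r_j=\sup\{\rho\in(0,1]:H_j(\rho)\ge\xi_j\},\qquad
 r_{-j}=\max_{i\ne j}r_i,
\]
where $\sup\varnothing=0$. By Lemma~\ref{l.round}(2),
\begin{equation}\label{ahead}
 r_j\ge b\ \implies\ X_j^*\le T(r_j)\qquad\text{outside }F_j .
\end{equation}
The $r_j$ are independent, and $\Prob(r_j<\rho)=\exp(-H_j(\rho))$ for
$\rho\in(0,1]$. Thus $\max_jr_j$ is uniform on $[0,1]$, and the
distribution of $r_{-j}$ on $(0,1]$ is $\exp(H_j)\,dL_j$.

Consider any schedule of Player $j$, with hazard function $G$ and first
success at the moment $X$. We use the inequality $\exp(v)\ge1+v$,
then~\eqref{price}, and then $H_j\le\ln(1/\rho)$ and $dL_j\le d\rho$.
For $0<z<1$ this gives
\begin{align}
 \Prob\bigl(X>T(r_{-j}),\ r_{-j}\ge z\bigr)
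 &=\int_z^1\exp(H_j-G\circ T)\,dL_j\nonumber\\
 &\ge L_j(1)-e_j-\int_0^z(1+H_j)\,dL_j\nonumber\\
 &\ge1-V_j-e_j-z\bigl(2+\ln(1/z)\bigr).\label{key}
\end{align}

Take $z=b$. In view of~\eqref{ahead}, against $\tau_{-j}^*$ we have
\begin{equation}\label{dev}
 \Prob(j\text{ does not lose})\le V_j+e_j+b(3+\ell).
\end{equation}
In any duel, a strategy used against $\tau^*_{-j}$ produces a random
schedule independent of $\xi_1,\dots,\xi_k$. Hence~\eqref{dev} holds for
every strategy of Player $j$ in every duel, and its right side bounds his
payoff.

It remains to estimate the payoffs in $\tau^*$ itself. Let $\Omega$ be
the event that $\max_ir_i\ge b$ and no $F_i$ occurs. Its probability is
at least $1-2b$. If Player $i$ wins and $\Omega$ occurs, then
by~\eqref{ahead}
\[
 X_i^*=\min_lX_l^*\le T\bigl(\max_lr_l\bigr)\le T(r_{-i}).
\]
Letting $z\to0$ in~\eqref{key}, we get
\begin{equation}\label{path}
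 \Prob(\{i\text{ wins}\}\cap\Omega)\le V_i+e_i .
\end{equation}
Since there is always a winner,
\[
 u_j(\tau^*)\ge1-2b-\sum_{i\ne j}(V_i+e_i)=V_j+e_j-\bar e-2b .
\]
Together with~\eqref{dev} this bounds the regret of Player $j$ by
$\bar e+b(5+\ell)$, which is at most $\varepsilon_N$ by~\eqref{eps}.
\end{proof}

For two players the schedules are determined by the two numbers
$\lambda_1$, $\lambda_2$. Indeed, on a maximal interval where $T_1<T_2$
the functions $L_1=W_2$ and $T_1$ would be constant. This is impossible,
because $T_2$ does not increase and $T_1=T_2$ at the left end. By
symmetry $T_1=T_2$ everywhere. So at the moment $t$ the clock shows
$\rho(t)=\lambda_1/h_1(t)+\lambda_2/h_2(t)$. Before the shift, Player~I
first acts when $\rho(t)=1$, and his consecutive moments $t<t'$ are
related by
\[
 \int_t^{t'}\frac{\lambda_2}{\rho(v)}\,d\Bigl(-\frac1{h_2(v)}\Bigr)
 =h_1(t).
\]

We now compare all two-person duels with the noisy one. Write $m=m_1$
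and $n=m_2$. Fox and Kimeldorf~\cite{fk} constructed moments $t_{ij}$
such that for all $m,n$
\[
 \prod_{i=1}^m(1-P_1(t_{in}))+\prod_{j=1}^n(1-P_2(t_{mj}))=1 .
\]
Denote the second product by $w^1_{mn}$ and the first by $w^2_{mn}$.
They proved that the noisy duel with profits and losses equal to $1$ has
the value $2w_{mn}^1-1$. After normalization, the equilibrium value
found in~\cite{pos} is $(w_{mn}^1,w_{mn}^2)$.

\begin{theorem}\label{t.two}
Let $k=2$ and $m,n\ge N\ge3$. In every duel the schedules $\tau_j^*$ are
$\varepsilon_N$-maxmin, and the maxmin and minmax values of Player $j$
differ from $w_{mn}^j$ by at most $\varepsilon_N$. If
$A_1A_2\ge B_1B_2$, then $|u_j-w_{mn}^j|\le\varepsilon_N+\delta$ in every
$\delta$-equilibrium situation of every duel.
\end{theorem}

\begin{proof}
We may assume that $\varepsilon_N\le1$. By~\eqref{dev} the schedule
$\tau_j^*$ wins with probability at least
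$g_j=V_j-e_{3-j}-b(3+\ell)$ against every strategy, and
$g_1+g_2\ge1-\varepsilon_N$ by~\eqref{eps}. In the model
of~\cite{fk,pos} a player whose opponent has no actions left waits until
the moment $1$. This convention can only increase his winning
probability. So in that model, with unit profits and losses, Player $j$
can guarantee the profit $2g_j-1$. Hence $w_{mn}^j\ge g_j$ for both $j$,
and therefore $w_{mn}^j\in[g_j,g_j+\varepsilon_N]$. Now apply
Lemma~\ref{l.guar}.
\end{proof}

\section{Values of noisy and silent duels}

In this section $k=2$, each player is noisy or silent, and
\begin{equation}\label{smooth}
 P_j(t)=\alpha_jt+\beta_jt^2+O(t^3)\quad(t\to0),\qquad\alpha_j>0 .
\end{equation}
Put
\[
 \mu_j=\begin{cases}
 \beta_j/\alpha_j,&\text{if Player $j$ is noisy},\\
 \beta_j/\alpha_j+\alpha_j/2,&\text{if Player $j$ is silent},
 \end{cases}
 \qquad\mu=\mu_1-\mu_2 .
\]
For $x,y\ge0$ with $s=x+y>0$ define
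\[
 w(x,y)=\frac xs+\mu\,\frac{xy\ln s}{s^3}.
\]

\begin{theorem}\label{t.second}
Assume~\eqref{smooth}. There is a constant $C_P$, depending only on
$P_1$ and $P_2$, with the following property. For all $m,n\ge1$, in each
of the four classical duels, Players I and II have strategies that win
with probabilities at least
\[
 w(\alpha_1m,\alpha_2n)-\frac{C_P}{m+n}\quad\text{and}\quad
 1-w(\alpha_1m,\alpha_2n)-\frac{C_P}{m+n},
\]
respectively, against every strategy of the opponent. Consequently the
conclusions of Lemma~\ref{l.guar} hold with $\varepsilon=2C_P/(m+n)$. In
particular, for all profits and losses, the maxmin and minmax values of
Player~I are $w(\alpha_1m,\alpha_2n)+O(1/(m+n))$.
\end{theorem}

Interchanging the players turns $w$ into $1-w$, so it suffices to
consider Player~I. He will act when time reaches a threshold that
depends on the current resources, as in~\cite{fk,pos2}. The resource of
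a silent player will be treated as divisible. Set $f_j=h_j/\alpha_j$ and
\begin{gather*}
 \vartheta(x,y)=\frac1s-\frac{\mu_2x+\mu_1y+\mu(x-y)\ln s}{s^3},\\
 U(x,y)=w(x,y)-\frac1s+\frac1{s^{3/2}},\qquad
 \kappa(s)=\frac{36\alpha_1^2}{s^2}.
\end{gather*}
For a function $F(x,y)$, with $\vartheta=\vartheta(x,y)$, let
\[
 D_2F=\begin{cases}
 \bigl(\exp(-h_2(\vartheta))F(x,y-\alpha_2)-F(x,y)\bigr)/\alpha_2,
 &\text{if Player II is noisy},\\
 -F_y-f_2(\vartheta)F,&\text{if Player II is silent}.
 \end{cases}
\]
Define $D_1$ in the same way for Player~I and the variable $x$. If he is
noisy, $D_1$ is used only for $x\ge\alpha_1$.

\begin{lemma}\label{l.local}
If $s_0$ is large enough, then for $x\ge0$, $y\ge s_0$ the function
$\vartheta$ decreases in each variable, $0<\vartheta\le2/s<1$, $U<1$,
and
\begin{equation}\label{local}
 D_1(1-U)<0,\qquad
 D_2(U+c)>0\quad\text{for every constant }c\in[0,\kappa(s)].
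\end{equation}
\end{lemma}

\begin{proof}
We have $\vartheta=1/s+O(s^{-2}\ln s)$, and both partial derivatives of
$\vartheta$ are $-s^{-2}+O(s^{-3}\ln s)$. Also
$1-w=(y/s)(1-\mu xs^{-2}\ln s)\ge0$ for large $s$. This gives all the
assertions except~\eqref{local}.

Let $\approx$ denote equality up to $O(s^{-3}\ln^2s)$, uniformly in
$x,y\ge0$. Write $w=x\exp(\Psi)$, where
$\Psi=-\ln s+\ln(1+\mu ys^{-2}\ln s)$. Differentiation gives
\[
 -\Psi_y\approx\frac1s-\mu\,\frac{y+(x-y)\ln s}{s^3},\qquad
 \Psi_{yy}\approx\frac1{s^2}.
\]
Let $q=\alpha_2$ if Player II is noisy and $q=0$ if he is silent.
By~\eqref{smooth}, $f_2(t)=t+(\mu_2+q/2)t^2+O(t^3)$. Since
$\mu_2x+\mu_1y=\mu_2s+\mu y$, we obtain
\[
 f_2(\vartheta)\approx-\Psi_y+\frac q{2s^2}.
\]
In the noisy case Taylor's formula shows that the right side is
$\approx(\Psi(x,y-q)-\Psi(x,y))/q$. Thus $D_2w\approx0$ in both cases.
Interchanging the players leaves $\vartheta$ unchanged, so also
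$D_1(1-w)\approx0$.

For $g(s)=s^{-1}-s^{-3/2}$ and $j=1,2$ we have in both cases
\[
 D_jg\approx-g'(s)-\frac{g(s)}s=-\frac1{2s^{5/2}}.
\]
Finally, $D_2c=O(s^{-3})$. As $U=w-g$, it follows that
$D_1(1-U)\approx-\frac12s^{-5/2}$ and
$D_2(U+c)\approx\frac12s^{-5/2}$. This proves~\eqref{local} for
large~$s$.
\end{proof}

Fix such an $s_0$, so large that for $s\ge s_0$ also
\begin{equation}\label{s0}
 f_1(2/s)\le3/s,\qquad6\alpha_1\le s,\qquad U(0,s)\le-\kappa(s).
\end{equation}

Consider an auxiliary game on a grid $0=t_0<t_1<\dots<t_M<t_{M+1}=1$.
At each moment $t_r$ $(1\le r\le M)$ Player II moves first. He spends an
amount $z_r\ge0$, which has hazard $z_rf_2(t_r)$. Here
$\sum_rz_r\le\alpha_2n$, and the $z_r$ are multiples of $\alpha_2$ if
Player II is noisy. Player~I learns $z_r$ and then moves according to
the following rule.

\medskip\noindent{\bf Threshold rule.}
Keep a state $(x,y)$, initially equal to
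$(x_0,y_0)=(\alpha_1m,\alpha_2n+s_0)$. At the moment $t_r$ subtract
$z_r$ from $y$. Then lower $x$ until $\vartheta(x,y)\ge t_{r+1}$ or
$x=0$. A noisy Player~I lowers $x$ in steps of $\alpha_1$ and acts once
at each step. A silent Player~I lowers $x$ continuously and acts
whenever $x$ passes one of the levels $\alpha_1(i-\omega)$,
$i=1,\dots,m$. The number $\omega$ is chosen once, uniformly in $(0,1)$.
\medskip

The last device is ordinary systematic sampling. Note that the states do
not depend on $\omega$, and that always $y\ge s_0$.

\begin{lemma}\label{l.grid}
For fixed $m,n$, let the mesh of the grid be small enough. Then against
every fixed admissible sequence $(z_r)$ the threshold rule succeeds first
with probability at least $U(x_0,y_0)$.
\end{lemma}

\begin{proof}
Divide the game into steps. A step of a noisy player is one action.
A step of a silent player is all that he spends at one grid point. Give
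a step of Player $j$ at $t_r$ that lowers his coordinate by $z$ the
{\it nominal\/} hazard $zf_j(t_r)$. This is the true hazard unless it is
a step of a silent Player~I. Stop at the first state between steps at
which $U\le-\kappa(s)$. The rule brings $x$ to $0$ by the moment $t_M$,
and by~\eqref{s0} we stop no later than that.

For a small mesh, $t_1\le\vartheta(x_0,y_0)$. The rule and the
monotonicity of $\vartheta$ then imply that, up to the stop, the current
grid point satisfies
\begin{equation}\label{inv}
 t_r\le\vartheta(x,y)\le2/s .
\end{equation}
On the other hand, $x$ is lowered only from states with
$\vartheta(x,y)<t_{r+1}$. The first inequality in~\eqref{local} is
strict, and the states lie in a compact set. So for a small mesh this
inequality remains true at these states with $t_r$ in place
of~$\vartheta$.

At a given state let $R$ be the exponential of minus the total nominal
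hazard of all previous steps. We claim that
\begin{equation}\label{surv}
 \Prob(\text{nobody has succeeded so far})\le R\,(1+\kappa(s)).
\end{equation}
Only a silent Player~I has to be considered. Define $\phi$ on $[0,x_0]$
by $\phi(v)=f_1(t_i)$ if the level $v$ has already been passed, at the
moment $t_i$, and $\phi(v)=0$ otherwise. His nominal and true hazards so
far are
\[
 I=\int_0^{x_0}\phi(v)\,dv,\qquad
 \widetilde I=\alpha_1\sum_{i=1}^m\phi(\alpha_1(i-\omega)),
\]
and $\E\widetilde I=I$. The function $\phi$ vanishes on $[0,x)$ and is
monotone on $(x,x_0)$. By~\eqref{s0} and~\eqref{inv} its variation is at
most $6/s$. Hence $|\widetilde I-I|\le6\alpha_1/s\le1$. The inequality
$\exp(v)\le1+v+v^2$ for $|v|\le1$ now gives
$\E\exp(-\widetilde I)\le\exp(-I)(1+\kappa(s))$, which
proves~\eqref{surv}.

Let $\Sigma$ be the sum of the quantities
$R(1-\exp(-\gamma))(1+\kappa(s))$ over the previous steps of Player II.
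Here $\gamma$ is the hazard of the step, and $R$, $s$ are taken just
before it. We show that
\[
 \Pi=\Sigma+R\,(1-U)
\]
does not increase up to the stop. Let $U$ and $U'$ be the values before
and after a step of nominal hazard $\gamma$.

A step of Player~I changes $\Pi$ by
$R\bigl(\exp(-\gamma)(1-U')-(1-U)\bigr)$. This is nonpositive by the
first inequality in~\eqref{local}, taken with $t_r$ in place of
$\vartheta$. In the silent case we integrate that inequality along the
step.

A step of Player II changes $\Pi$ by
$R\bigl(U+c-\exp(-\gamma)(U'+c)\bigr)$, where $c$ is the value of
$\kappa(s)$ before the step. We have not yet stopped, so $U+c>0$. In the
noisy case~\eqref{local} and~\eqref{inv} give
$U'+c\ge\exp(\gamma)(U+c)$. In the silent case $\kappa$ and $\vartheta$
increase along the step, and~\eqref{local} reads
\[
 \frac d{dz}\bigl(U(x,y-z)+c\bigr)
 >f_2(\vartheta(x,y-z))\bigl(U(x,y-z)+c\bigr).
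\]
So $U+c$ stays positive and its logarithmic derivative is at least
$f_2(t_r)$. Again $U'+c\ge\exp(\gamma)(U+c)$.

At the stop $1-U\ge1+\kappa(s)$. By~\eqref{surv}, the probability that
Player~I does not succeed first is at most
\[
 \Sigma+R\,(1+\kappa(s))\le\Pi\le1-U(x_0,y_0).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t.second}]
We have $w_y=O(1/s)$ for $s\ge\alpha_1+\alpha_2$. Therefore
\[
 U(x_0,y_0)\ge w(\alpha_1m,\alpha_2n)-C_P/(m+n).
\]
It remains to guarantee $U(x_0,y_0)$ in the duel itself.

\smallskip
1. {\it Player II is noisy.} Player~I takes a large $M$ and chooses the
points $t_r$ independently and uniformly in $((r-1)/M,r/M)$. He applies
the threshold rule, with $z_r$ equal to $\alpha_2$ times the number of
actions heard in $[t_{r-1},t_r)$. Fix a pure strategy of Player II.
Given $t_1,\dots,t_{r-1}$, the schedule that he follows after $t_{r-1}$
until he hears something new does not depend on $t_r$. So with
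probability one he never acts at a grid point. Moving his actions from
$[t_{r-1},t_r)$ to the moment $t_r$, ahead of Player~I, can only lower
the winning probability of Player~I. Given the grid, the sequence $(z_r)$
is fixed. In particular it does not depend on $\omega$, which is used
only when Player II hears nothing. Hence Lemma~\ref{l.grid} applies.

\smallskip
2. {\it Player II is silent.} Fix a fine grid, and let $\mathcal S$ be
the finite set of schedules of Player~I on $\{t_1,\dots,t_M\}$. A
{\it plan\/} $z$ of Player II specifies each $z_r\ge0$ as a function of
what he has heard before $t_r$, subject to $\sum_rz_r\le\alpha_2n$ for
every $\tau\in\mathcal S$. The plans form a compact convex set of finite
dimension. In the auxiliary game a schedule $\tau$ succeeds first
against $z$ with probability
\[
 Q(\tau,z)=\sum_{r=1}^M\Prob_\tau(X_1=t_r)
 \exp\Bigl(-\sum_{i\le r}z_i(\tau)f_2(t_i)\Bigr).
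\]
This function is continuous and convex in $z$.

If Player~I knows $z$, he can compute the amounts $z_r$ one after another
and apply the threshold rule. When he is silent they do not depend on
$\omega$. So by Lemma~\ref{l.grid} we have
$\max_\tau Q(\tau,z)\ge U(x_0,y_0)$ for every $z$. The minimax theorem
yields one distribution on $\mathcal S$ for which
$\E\,Q(\tau,z)\ge U(x_0,y_0)$ for all $z$. This distribution is
a strategy in the duel and requires no information. A pure strategy of
Player II defines a plan, in which $z_r$ is $\alpha_2$ times the number
of his actions in $(t_{r-1},t_r]$. Against this strategy $\tau$ wins with
probability at least $Q(\tau,z)$, which completes the proof.
\end{proof}

If $P_1=P_2$, a change of time reduces the game to $P_j(t)=t$. Then
$\mu_j=0$ for a noisy player and $\mu_j=1/2$ for a silent one. This
gives~\eqref{ns}. For the silent duel it gives
$m/(m+n)+O(1/(m+n))$.

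\begin{corollary}
Let $k=2$, $P_1=P_2$, $m=n=N$ and $A_1A_2\ge B_1B_2$. If a pair of
schedules is an $\varepsilon$-equilibrium situation in some duel, then
\[
 \varepsilon\ge\frac{\ln N}{16N}-O\Bigl(\frac1N\Bigr).
\]
Thus the order of $\varepsilon_N$ in Theorem~\ref{t.main} is the best
possible.
\end{corollary}

\begin{proof}
Against a schedule every strategy acts as a random schedule. So the pair
is an $\varepsilon$-equilibrium situation in all duels, with the same
payoffs. Apply Theorem~\ref{t.second} and the last assertion of
Lemma~\ref{l.guar} to the two duels in which exactly one player is
silent. We find that $u_1$ is within $\varepsilon+O(1/N)$ of both numbers
$\frac12\pm\frac{\ln N}{16N}$.
\end{proof}

\section{Pareto-optimal plays and equilibrium values}

We return to $k$ players, without the assumption~\eqref{smooth}. The
sufficient condition of Pareto-optimality found in~\cite{pos} takes the
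following form.

\begin{theorem}
If $\sum_jd_j\le1$, then the play $\tau^*$ of Theorem~\ref{t.main} is
Pareto-optimal in every duel.
\end{theorem}

\begin{proof}
There are no draws in $\tau^*$, so $\sum_ju_j(\tau^*)=1$.
By~\eqref{sum} no situation has a larger sum.
\end{proof}

For three or more players Lemma~\ref{l.guar} is not available. In the
silent duel the equilibrium value is nevertheless approximately unique.
This is so even when $\sum_jd_j>1$, provided that all $A_j$ are positive.
The proof is a quantitative form of the monotonicity argument for concave
games; compare~\cite{ros}.

\begin{theorem}\label{t.unique}
Let $m_j\ge N\ge3$ for all $j$. Put $a=1$ if $\sum_jd_j\le1$, and
$a=\min_j(1-d_j)$ otherwise. Let $\sigma$ be a situation of the silent
duel in which the sum of the regrets of all players is at most $\delta$.
If $\delta+\varepsilon_N\le a$, then
\[
 \sum_j|u_j(\sigma)-u_j(\tau^*)|
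 \le C'\sqrt{\frac{\delta+\varepsilon_N}a},
\]
where $C'$ is an absolute constant.
\end{theorem}

\begin{proof}
Put $\zeta=(\delta+\varepsilon_N)/a\le1$ and $u_j=u_j(\sigma)$, and let
$\delta_j$ be the regret of Player $j$. Since $\varepsilon_N\le1$, the
construction of Section~4 applies. We first show that
\begin{equation}\label{total}
 \sum_ju_j\le1+2\zeta .
\end{equation}
If $\sum_jd_j\le1$, this follows from~\eqref{sum}. Otherwise let $p_j$
and $p_j'$ be the probabilities that Player $j$ wins and draws in
$\sigma$. Consider the following deviation. He completes his schedule to
$m_j$ actions by adding actions at the moment $0$. He moves one action,
chosen uniformly at random, to the moment $1$, and multiplies the other
moments by a factor slightly less than~$1$. In the limit he now wins in
all cases in which nobody succeeded before. He also wins in all cases in
which he succeeded no later than the others, unless his first successful
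action is the one moved to~$1$. Hence
\[
 (1-1/N)(p_j+p_j')\le u_j+\delta_j\le p_j+(1-a)p_j'+\delta_j .
\]
Sum over $j$ and use $a\ge\varepsilon_N\ge2/N$. We get
$\sum_jp_j'\le2(\delta+1/N)/a\le2\zeta$, which implies~\eqref{total}.

Let $G_i$ be the random hazard functions under $\sigma$, and set
\[
 \Delta_j=\sum_{i\ne j}(G_i\circ T-H_i),\qquad
 q_j=\E\int_b^1\exp(-\Delta_j)\,dW_j .
\]
The distribution of $r_j$ on $(0,1]$ is
$\exp\bigl(\sum_{i\ne j}H_i\bigr)\,dW_j$. So $q_j$ is the probability
that $r_j\ge b$ and no opponent succeeds by the moment $T(r_j)$.
By~\eqref{ahead}, the deviation to $\tau_j^*$ shows that
\begin{equation}\label{q}
 u_j\ge q_j-\Prob(F_j)-\delta_j .
\end{equation}
With~\eqref{total} this gives $\sum_jq_j\le1+O(\zeta)$. On the other
hand, by~\eqref{price},
\[
 \sum_j\int_b^1\Delta_j\,dW_j=\sum_i\int_b^1(G_i\circ T-H_i)\,dL_i
 \le\bar e+b(1+\ell)\le\varepsilon_N .
\]
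For $\psi(v)=\exp(-v)-1+v$ we therefore have
\[
 \E\sum_j\int_b^1\psi(\Delta_j)\,dW_j
 \le\sum_jq_j-(1-b)+\varepsilon_N=O(\zeta).
\]
Now $\psi(v)\ge\frac12\bigl((1-\exp(-v))^+\bigr)^2$, and the measures
$dW_j$ have total mass $1$. By the Cauchy--Schwarz inequality,
\[
 \sum_j(V_j-q_j)^+\le b+\E\sum_j\int_b^1(1-\exp(-\Delta_j))^+\,dW_j
 =O(\sqrt\zeta).
\]
From~\eqref{q} we get $\sum_j(V_j-u_j)^+=O(\sqrt\zeta)$. Since
$\sum_jV_j=1$, inequality~\eqref{total} then gives
$\sum_j|u_j-V_j|=O(\sqrt\zeta)$.

Finally, $\sum_j(u_j(\tau^*)-V_j)^+\le\bar e+2b$ by~\eqref{path}. Both
vectors have sum $1$, so $\sum_j|u_j(\tau^*)-V_j|\le2\varepsilon_N$. The
theorem follows from the triangle inequality.
\end{proof}

\begin{thebibliography}{99}
\bibitem{ah} S.~Alpern, J.~V.~Howard. A short solution to the
many-player silent duel with arbitrary consolation prize.
arXiv:1712.00274.

\bibitem{fk} M.~Fox, G.~Kimeldorf. Noisy duels.
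{\it SIAM J. Appl. Math.} {\bf17} (1969), 353--361.

\bibitem{gli} I.~L.~Glicksberg. A further generalization of the Kakutani
fixed point theorem, with application to Nash equilibrium points.
{\it Proc. Amer. Math. Soc.} {\bf3} (1952), 170--174.

\bibitem{kal} E.~Kalai. Large robust games.
{\it Econometrica\/} {\bf72} (2004), 1631--1665.

\bibitem{kl} G.~Kimeldorf, J.~P.~Lang. Asymptotic properties of discrete
duels. {\it J. Appl. Probab.} {\bf15} (1978).

\bibitem{kur} T.~Kurisu. Two-noisy-versus-one-silent duel with equal
accuracy functions. {\it J. Optim. Theory Appl.} {\bf39} (1983).

\bibitem{lk1} J.~P.~Lang, G.~Kimeldorf. Duels with continuous firing.
{\it Management Sci.} {\bf22} (1975), 470--476.

\bibitem{lk2} J.~P.~Lang, G.~Kimeldorf. Silent duels with nondiscrete
firing. {\it SIAM J. Appl. Math.} {\bf31} (1976).

\bibitem{lsv} R.~Laraki, E.~Solan, N.~Vieille. Continuous-time games of
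timing. {\it J. Econom. Theory\/} {\bf120} (2005), 206--238.

\bibitem{pos} L.~N.~Positselskaya. Nonantagonistic noisy duels of
discrete type with an arbitrary number of actions. arXiv:0708.2023.

\bibitem{pos2} L.~N.~Positselskaya. Noisy fighter-bomber duel.
arXiv:0910.0548.

\bibitem{ps} E.~Presman, I.~Sonin. The existence and uniqueness of Nash
equilibrium point in an $m$-player game ``Shoot later, shoot first!''.
{\it Internat. J. Game Theory\/} {\bf34} (2006), 185--205.

\bibitem{rad} T.~Radzik. Results and problems in games of timing. In:
{\it Statistics, Probability and Game Theory}, IMS Lecture Notes Monogr.
Ser. {\bf30} (1996), 269--292.

\bibitem{res} R.~Restrepo. Tactical problems involving several actions.
In: {\it Contributions to the Theory of Games}, vol.~3, Princeton, 1957,
313--335.

\bibitem{ros} J.~B.~Rosen. Existence and uniqueness of equilibrium points
for concave $n$-person games. {\it Econometrica\/} {\bf33} (1965),
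520--534.

\bibitem{sion} M.~Sion. On general minimax theorems.
{\it Pacific J. Math.} {\bf8} (1958), 171--176.

\bibitem{sty} A.~Styszy\'nski. An $n$-silent-vs.-noisy duel with
arbitrary accuracy functions. {\it Zastos. Mat.} {\bf14} (1974).
\end{thebibliography}

\end{document}
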